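# POWER-DIVERGENCE KERNEL REGRESSION FOR MULTINOMIAL DATA WITH FEW TRIALS AND SMALL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel estimator for multinomial regression is obtained by minimizing a power divergence averaged over local polynomial fits. It has the asymptotic bias, variance and normal limit of the bias-adjusted estimator of Okumura and Naito, but one trial per covariate suffices, and the expansions extend to unequal designs, boundary points and higher degrees. The same estimator satisfies a pointwise finite-sample risk bound that allows an arbitrary design, many categories and vanishing probabilities. For three or more categories, we deduce the minimax risk, up to constants, under every power divergence of order greater than $-1$ when a positive power of the regression functions is Hölder smooth. The rate holds for all covariate distributions up to Pearson's divergence, and in general no further.

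KEYWORDS: Multinomial regression; Kernel smoothing; Power-divergence measure; Local polynomial; Minimax risk.

## 1 Introduction

Let $\mathbf Y_i=(Y_{i1},\ldots,Y_{ir})^T$, $i=1,\ldots,K$, be independent multinomial vectors observed at covariates $x_i\in[0,1]^d$. The vector $\mathbf Y_i$ records $N_i\ge1$ trials with probabilities $\mathbf p(x_i)=(p_1(x_i),\ldots,p_r(x_i))^T$. We put $n=\sum_iN_i$ and wish to estimate the function $\mathbf p$.

The power-divergence measure of Cressie and Read [6] serves both to construct the estimator and to assess it. For $\kappa>-1$ it is

$$
I_\kappa(\mathbf p:\mathbf q)=\sum_{j=1}^r q_jF_\kappa(p_j/q_j),\qquad F_\kappa(t)=\frac{t^{1+\kappa}-(1+\kappa)t+\kappa}{\kappa(1+\kappa)}, \tag{1}
$$

where the cases $\kappa=0$ and $q_j=0$ are limits. Up to constant factors, $\kappa=-1/2$, $0$ and $1$ give the squared Hellinger distance, the Kullback-Leibler divergence and Pearson's divergence.

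Okumura and Naito [12] minimized a localized divergence of order $\lambda$. Their estimator of $p_j(x)$ is proportional to a kernel-weighted power mean, of order $1+\lambda$, of the proportions $Y_{ij}/N_i$. Their main results give its bias, variance and normal limit at interior points. They assume an equispaced design in one dimension, a fixed $r$, positive probabilities, and nearly equal $N_i$ tending to infinity. Random designs with $N_i=1$ were left for future work.

These restrictions reflect the estimator itself. If $N_i=1$ and $\lambda>-1$, it converges to a vector proportional to $p_j(x)^{1/(1+\lambda)}$, so it is generally inconsistent for $\lambda\ne0$. It also vanishes with positive probability, which makes its $I_\kappa$ risk infinite for $\kappa\ge0$.

Other work addresses parts of the problem. Fan et al. [7] obtained normal limits for local quasi-likelihood estimators with a general link, but these estimators need not exist in a finite sample. Small probabilities have been studied through integrated risks. For $\beta$-smooth $p_j$ with no lower bound, Bos and Schmidt-Hieber [3] bounded a truncated Kullback-Leibler risk of neural networks by $r^{(\beta+3d)/(\beta+d)}n^{-\beta/(\beta+d)}$ times logarithmic factors. Bilodeau et al. [2] showed, by aggregation over an empirical cover, that $n^{-\beta/(\beta+d)}$ is the minimax Kullback-Leibler rate in $n$ up to logarithms. Baraud and Chen [1] treated Hellinger loss in one-parameter families, where the rate depends on the parametrization. Louati [11] gave sharp Kullback-Leibler bounds for covariates with finitely many values. The bounds in [1, 2, 3, 11] do not control $I_\kappa$ for $\kappa>0$, where underestimation is penalized polynomially.

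We construct one estimator that retains the conclusions of [12] for arbitrary $N_i$ and remains rate optimal when probabilities vanish or $r$ is large. It is defined in Section 2. Section 3 gives its asymptotic expansion and finite-sample bounds. Section 4 gives the optimal bandwidth, the matching lower bound and a data-based procedure. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Kernel Estimator

### 2.1 Criterion

Fix $\lambda>-1$, a degree $m\ge0$ and a bandwidth $0<h\le1$. Write $|\cdot|$ for the maximum norm on $\mathbb R^d$, and put

$$
\gamma=1+\lambda,\qquad M=nh^d,\qquad U=U(x)=\{u\in[0,1]^d:|u-x|\le h\}.
$$

For a nonnegative kernel $\phi$, let $\phi_i=\phi((x_i-x)/h)/(4\sup\phi)$. Let $\mathcal V$ be the space of polynomials of degree at most $m$ in $d$ variables, and let $D$ be its dimension. The candidates for $p_j^\gamma$ near $x$ form the convex body

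$$
\mathcal C=\{g\in\mathcal V:0\le g\le4\text{ on }U\}.
$$

We weight them by a local Poisson likelihood. For $0<\tau\le1$, define a probability measure $\Pi_{j,\tau}$ on $\mathcal C$ by

$$
\Pi_{j,\tau}(dg)\propto e^{\tau\ell_j(g)}dg,\qquad
\ell_j(g)=\sum_{x_i\in U}\phi_i\left\{Y_{ij}\log g(x_i)^{1/\gamma}-N_ig(x_i)^{1/\gamma}\right\},
$$

where $dg$ is Lebesgue measure on the coefficients. We use $\tau=\hat\tau_j$, the largest integer power of 2 not exceeding $1/\hat s_j$, where

$$
\hat s_j=1+\frac1M\sum_{x_i\in U}(N_i+rY_{ij}). \tag{2}
$$

In a crowded window or a frequent category, this choice stops $\Pi_{j,\tau}$ from concentrating more tightly than the polynomial approximation warrants.

The criterion, to be minimized over probability vectors $\mathbf q$, is

$$
\sum_{j=1}^r\int q_jF_\lambda\left(g(x)^{1/\gamma}/q_j\right)\Pi_{j,\hat\tau_j}(dg).
$$

It is strictly convex, and a Lagrange multiplier gives the minimizer

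$$
\hat p_{j,\lambda}(x;h)=\frac{\hat g_j^{1/\gamma}}{\sum_{l=1}^r\hat g_l^{1/\gamma}},\qquad \hat g_j=\int g(x)\,\Pi_{j,\hat\tau_j}(dg). \tag{3}
$$

### 2.2 Family of Estimators

The vector $\hat{\mathbf p}_\lambda(x;h)$ in (3) exists for every sample, and its entries are positive and sum to one. It requires only $D$-dimensional integrals. It has the power-mean form of [12], with fitted values in place of raw proportions. To cover all real $\lambda$, as in [12], we define $\hat{\mathbf p}_\lambda$ for $\lambda\le-1$ as the probability vector with entries proportional to $\hat p_{j,0}^{\,1-\lambda}\hat p_{j,1}^{\,\lambda}$.

Several ingredients are known. Posterior means under a kernel-weighted likelihood are the subject of Hjort [9]. Posterior power means arise as Bayes rules for (1) in Corcuera and Giummolè [5]. Our use of exponential moments of a tempered likelihood follows Zhang [15].

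## 3 Theoretical Performance

### 3.1 Asymptotics for Estimators

**ASSUMPTION 1** The kernel $\phi$ is continuous and nonnegative, vanishes outside $[-1,1]^d$, and is positive on $[-1/2,1/2]^d$.

**ASSUMPTION 2** The dimension is $d=1$, and $x\in[0,1]$, $r$ and $m\ge1$ are fixed. Each $p_j$ is positive and has $m+1$ continuous derivatives on $[0,1]$.

Let $\mathcal T$ be $[0,1]$, $[-1,1]$ or $[-1,0]$ according as $x=0$, $0<x<1$ or $x=1$.

**ASSUMPTION 3** As $n\to\infty$, we have $h\to0$, $nh\to\infty$ and $nh^{2m+3}=O(1)$. The measure with mass $N_i/(nh)$ at $(x_i-x)/h$, for $x_i\in U$, converges weakly to $f(x)$ times Lebesgue measure on $\mathcal T$, where $f(x)>0$.

No growth of the individual $N_i$ is required. For equispaced covariates with asymptotically equal $N_i$ and $Kh\to\infty$, the design condition holds with $f=1$. For independent covariates with a continuous positive density $f$ and $N_i=1$, it holds almost surely if $nh/\log n\to\infty$. The results are then conditional on the covariates.

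Put $\mathbf z(t)=(1,t,\ldots,t^m)^T$, $\mathbf e=(1,0,\ldots,0)^T$ and $\Gamma=\int_{\mathcal T}\mathbf z\mathbf z^T\phi$. The equivalent kernel is $\phi_*=\mathbf e^T\Gamma^{-1}\mathbf z\phi$. Write $\mu_k(\phi_*)=\int_{\mathcal T}t^k\phi_*(t)dt$ and $R(\phi_*)=\int_{\mathcal T}\phi_*^2$.

**Theorem 1** *Let $\lambda>-1$. Under Assumptions 1-3,*

$$
\begin{aligned}
\mathrm{Bias}[\hat p_{j,\lambda}(x;h)]&=h^{m+1}b_j(x)+o(h^{m+1})+O\left(\frac1{nh}\right),\\
V[\hat p_{j,\lambda}(x;h)]&=\frac{p_j(x)(1-p_j(x))R(\phi_*)}{nhf(x)}\{1+o(1)\},
\end{aligned}
$$

*where*

$$
b_j=\frac{\mu_{m+1}(\phi_*)}{(m+1)!}\Big(c_j-p_j\sum_{l=1}^rc_l\Big),\qquad c_j=\frac{(p_j^\gamma)^{(m+1)}}{\gamma p_j^{\gamma-1}}.
$$

*Moreover, with $\mathbf b=(b_1,\ldots,b_r)^T$ and $\Sigma=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^T$,*

$$
\sqrt{nh}\,\{\hat{\mathbf p}_\lambda(x;h)-\mathbf p(x)-h^{m+1}\mathbf b(x)\}\to_d N\big(\mathbf 0,R(\phi_*)\Sigma(x)/f(x)\big).
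$$

**Corollary 1** *For $m=1$, Theorem 1 holds for every real $\lambda$, with*

$$
b_j=\frac{\mu_2(\phi_*)}2\,(p_j''+\lambda\eta_j),\qquad \eta_j=\frac{(p_j')^2}{p_j}-p_j\sum_{l=1}^r\frac{(p_l')^2}{p_l}.
$$

If $x$ is interior and $\phi$ is a symmetric density, then $\phi_*=\phi$. For $f=1$ we recover the leading terms and the normal limit of the bias-adjusted estimator in [12, Corollaries 1 and 2]. The bias term of order $1/N_1$ in [12, Theorem 1] does not occur. The growth conditions of [12] imply our condition $nh^5=O(1)$.

Expansions of this form are familiar from local likelihood [7]. Here they describe actual moments, and the estimator also satisfies the following bounds.

### 3.2 Finite-Sample Bounds for Estimators

From now on $\lambda,\kappa>-1$, the dimension and design are arbitrary, and the $p_j$ may vanish. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,m,\lambda,\kappa,\phi$ and the numbers $A,\beta$ below. In particular, they do not depend on $n$, $r$ or the design.

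For $G\ge0$, define

$$
\psi(v,G)=v^2(G+|v|)^{1/\gamma-2},\qquad\psi(0,G)=0.
$$

This measures, in squared Hellinger distance, an error $v$ in $p^\gamma$ at the level $G$. Given $0<\delta\le1$, put $G_j=p_j^\gamma+\delta$, $s_j=E[\hat s_j]$ and

$$
\begin{aligned}
\rho_j(v)&=\frac1{s_j}\sum_{x_i\in U}N_i\phi_i\,\psi(v(x_i),G_j(x_i)),\\
\nu_j(x)&=\sup\{\psi(v(x),G_j(x)):v\in\mathcal V,\ |v(x)|\le1,\ \rho_j(v)\le1\}.
\end{aligned}\tag{4}
$$

Thus $\nu_j(x)$ is the largest error at $x$ that a polynomial can make while remaining statistically indistinguishable from zero on the window.

**ASSUMPTION 4** Each $p_j^\gamma$ is within $\delta$ of some $P_j\in\mathcal V$ uniformly on $U$. For a constant $A\ge1$, we have $r\le AM$ and $\rho_j(\delta)\le A$ for all $j$, where $\delta$ is regarded as a constant polynomial.

The last condition says that the approximation error does not dominate the sampling error.

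**Theorem 2** *Under Assumptions 1 and 4, with $\Psi(x)=\sum_{j=1}^r\nu_j(x)$,*

$$
E\,I_\kappa(\mathbf p(x):\hat{\mathbf p}_\lambda(x;h))\le C\left\{\Psi(x)+\Psi(x)^{\max(\kappa,1)}\right\}.
$$

In the setting of Theorem 1, $\Psi(x)$ is of order $1/(nh)$. It can be larger near a zero of some $p_j$ or in a gap of the design. Its average, however, is always at most $Cr/(nh^d)$, which leads to the next theorem.

Let $\beta,L>0$, $m=\lceil\beta\rceil-1$ and $0\le\varepsilon\le1/(2r)$. Let $\mathcal P_\lambda(\beta,L,\varepsilon)$ consist of all $\mathbf p$ such that, for every $j$, $p_j\ge\varepsilon$, the function $p_j^\gamma$ is $m$ times continuously differentiable, and

$$
|p_j(u)^\gamma-T_{j,x}(u)|\le L|u-x|^\beta\qquad(u,x\in[0,1]^d).
$$

Here $T_{j,x}$ is the Taylor polynomial of $p_j^\gamma$ of degree $m$ at $x$. Define

$$
\Delta(h)=\psi(Lh^\beta,t_*^\gamma),\qquad
t_*=\begin{cases}\varepsilon,&\lambda>-1/2,\\ 1/r,&\lambda\le-1/2.\end{cases}
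$$

**ASSUMPTION 5** $\mathbf p\in\mathcal P_\lambda(\beta,L,\varepsilon)$, $Lh^\beta\le1$, $M\Delta(h)\le A$ and $r\le AM$.

By a *random design* we mean $n$ single trials at independent covariates with a common law $P_X$. The risk of an estimator $\tilde{\mathbf p}$ is then

$$
\mathcal R_\kappa(\tilde{\mathbf p})=E\,I_\kappa(\mathbf p(X):\tilde{\mathbf p}(X)),
$$

where $X\sim P_X$ is independent of the sample.

**Theorem 3** *Suppose that Assumptions 1 and 5 hold.*

(i) *If $\kappa\le1$, then for every fixed design,*

$$
\frac1n\sum_{i=1}^KN_i\,E\,I_\kappa(\mathbf p(x_i):\hat{\mathbf p}_\lambda(x_i;h))\le\frac{Cr}{nh^d}.
$$

(ii) *If $\kappa\le1$, then for every random design, $\mathcal R_\kappa(\hat{\mathbf p}_\lambda(\cdot;h))\le Cr/(nh^d)$.*

(iii) *If $P_X$ has a density with values in $[1/A,A]$, the bound in* (ii) *holds for every $\kappa>-1$.*

## 4 Choice of Smoothing Parameters

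### 4.1 Optimal Parameters

Let $h_*$ be the unique positive root of $nh^d\Delta(h)=1$.

**Theorem 4** *Let $r\ge3$, or let $r=2$ and $\lambda\le0$. Suppose that Assumption 1 holds, $h_*\le1$, $Lh_*^\beta\le1$ and $r\le nh_*^d$. For the uniform random design and every $\kappa>-1$,*

$$
\frac{cr}{nh_*^d}\le\inf_{\tilde{\mathbf p}}\sup_{\mathbf p\in\mathcal P_\lambda(\beta,L,\varepsilon)}\mathcal R_\kappa(\tilde{\mathbf p})\le\sup_{\mathbf p\in\mathcal P_\lambda(\beta,L,\varepsilon)}\mathcal R_\kappa(\hat{\mathbf p}_\lambda(\cdot;h_*))\le\frac{Cr}{nh_*^d},
$$

*where the infimum is over all estimators. If $\kappa\le1$, the suprema may also be taken over all $P_X$. Explicitly,*

$$
\frac r{nh_*^d}\asymp
\begin{cases}
r\min\left\{\left(\dfrac{L^d}{n^\beta}\right)^{\frac1{\beta+\gamma d}},\ \left(\dfrac{L^{2d}\varepsilon^{(1-2\gamma)d}}{n^{2\beta}}\right)^{\frac1{2\beta+d}}\right\},&\lambda>-1/2,\\[3ex]
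\left(\dfrac{L^{2d}\,r^{2\beta+2\gamma d}}{n^{2\beta}}\right)^{\frac1{2\beta+d}},&-1<\lambda\le-1/2,
\end{cases}\tag{5}
$$

*where the second entry of the minimum is infinite if $\varepsilon=0$.*

For $d=1$, $\beta=2$ and fixed $r$, $L$ and $\varepsilon>0$, this is the rate $n^{-4/5}$ of [12], and $\lambda$ affects only the constant. In general the rate changes form at $\lambda=-1/2$. Above this value, vanishing probabilities slow the rate in $n$. Below it, the rate in $n$ is the classical one and the dependence on $r$ is sublinear.

For $\lambda=\varepsilon=0$ and $L=1$, the rate is $rn^{-\beta/(\beta+d)}$. The special case $\kappa=0$ thus removes the logarithmic factors from the bounds of [2, 3] quoted in Section 1, and it lowers the power of $r$ in [3]. Example 3 of [2] displays the factor $r^{2d/(\beta+d)}$. This agrees with (5) only when $\beta=d$, so that example should be read for fixed $r$.

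The restriction $\kappa\le1$ in the distribution-free statement cannot be dropped. To see this, take $\kappa>1$, $\lambda=\varepsilon=0$, $L=1$, $\beta>\max\{1,d/(\kappa-1)\}$ and $r=\lfloor n^{\beta/(\beta+d)}\rfloor$. Let $X=(1,\ldots,1)$ with probability $1/(n+1)$ and $X=0$ otherwise. Let $p_1(u)=1-u_1$ and $p_j(u)=u_1$ for one unknown $j\ge2$.

With probability at least $e^{-1}$, all covariates equal $0$ and the sample says nothing about $j$. Every probability vector $\mathbf q$ satisfies $(r-1)^{-1}\sum_{j\ge2}q_j^{-\kappa}\ge(r-1)^\kappa$. Hence every estimator has maximal risk at least $cr^\kappa/n$ for large $n$. This tends to infinity, although $r/(nh_*^d)\le1$.

### 4.2 Data-Based Method

For a random design, the smoothing parameters can be handled by the progressive mixture rule of Catoni [4] and Yang [14]. Fix a positive probability function $\pi_0$ on a countable subset of $(-1,\infty)$, such as the rationals in that interval.

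1. For each $\alpha=(\lambda,m,k)$, with $\lambda$ in this set and integers $m,k\ge0$, compute the estimator $\hat{\mathbf p}^\alpha$ of degree $m$ and bandwidth $2^{-k}$ from the first $n_1=\lceil n/2\rceil$ observations. Put $\pi_\alpha=\pi_0(\lambda)2^{-m-k-2}$.
2. Let $\mathcal L_t(\alpha)$ be the likelihood under $\hat{\mathbf p}^\alpha$ of the first $t$ of the remaining $n_2=n-n_1$ responses, with $\mathcal L_0=1$.
3. Return

$$
\check{\mathbf p}=\frac1{n_2+1}\sum_{t=0}^{n_2}\frac{\sum_\alpha\pi_\alpha\mathcal L_t(\alpha)\hat{\mathbf p}^\alpha}{\sum_\alpha\pi_\alpha\mathcal L_t(\alpha)}. \tag{6}
$$

**Corollary 2** *Let $\mathbf p\in\mathcal P_\lambda(\beta,L,\varepsilon)$ with $\pi_0(\lambda)>0$, and let the conditions of Theorem 4 hold. Then $\mathcal R_0(\check{\mathbf p})\le Cr/(nh_*^d)$ for every $P_X$, where $C$ also depends on $\pi_0(\lambda)$.*

## 5 Discussion

Averaging the divergence over local polynomial fits preserves the bias and variance found in [12] without replicated trials. It also keeps each estimated probability large enough for all the risks $I_\kappa$, $\kappa>-1$, to be controlled.

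Some questions remain. The lower bound omits the case $r=2$, $\lambda>0$, and the distribution-free rate for $\kappa>1$ is undetermined. Corollary 2 covers only Kullback-Leibler loss. For $\lambda\le-1$ we have only Corollary 1. The constants in Theorems 2-4 have not been optimized, and no numerical study has been made.

## Appendix

The theorems are proved first. Three lemmas, whose proofs do not use the theorems, follow them.

Put $a=\min(2,1/\gamma)$ and $a'=\max(2,1/\gamma)$. The derivative of $\log\psi$ with respect to $\log|v|$ lies in $[a,a']$. Hence $\psi$ increases with $|v|$, and

$$
t^a\psi(v,G)\le\psi(tv,G)\le t^{a'}\psi(v,G)\qquad(t\ge1). \tag{A.1}
$$

Separating the cases $|v|\le G/2$ and $|v|>G/2$ gives

$$
\big\{(G+v)^{1/(2\gamma)}-G^{1/(2\gamma)}\big\}^2\asymp\psi(v,G),\qquad
\psi(v,G)+G^{1/\gamma}\asymp|v|^{1/\gamma}+G^{1/\gamma}, \tag{A.2}
$$

where $G+v\ge0$ in the first relation. Replacing $G$ by a number in $[G,3G]$ changes $\psi$ by a bounded factor.

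When $j$ is fixed and $|p_j^\gamma-P_j|\le\delta\le1$ on $U$, we write $g_0=P_j+2\delta$. Then

$$
G_j\le g_0\le p_j^\gamma+3\delta\le\min(3G_j,4)\quad\text{on }U, \tag{A.3}
$$

so $g_0\in\mathcal C$. We also write $\rho^\tau=\tau s_j\rho_j$. The $L^k$ norm is denoted by $\|\cdot\|_k$, and constants may depend on $k$.

*Proof of Theorem 1* Let $O_*(\alpha_n)$ denote a random quantity whose $L^k$ norm is $O(\alpha_n)$ for every $k$. Since $r$ is fixed and $\sum_{x_i\in U}N_i=O(M)$, the variable $\hat\tau_j$ takes values in a fixed finite set. Fix $j$ and a value $\tau$ in this set, and put $\Pi=\Pi_{j,\tau}$.

Write $g(u)=\theta^T\mathbf z((u-x)/h)$ and $\mathbf z_i=\mathbf z((x_i-x)/h)$. For small $h$, $\mathcal C$ is a fixed compact set in these coordinates. Let $P_j$ be the Taylor polynomial of $p_j^\gamma$ at $x$, with coefficient vector $\theta_*$, and take $\delta$ to be a suitable multiple of $h^{m+1}$.

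The function $G_j$ is bounded away from zero, and $M^{-1}\sum_iN_i\phi_i\mathbf z_i\mathbf z_i^T$ has a positive definite limit. Therefore $\rho^\tau(\delta)=O(M\delta^2)=O(1)$, and $\rho^\tau(g-g_0)\asymp M|\theta-\theta_*-2\delta\mathbf e|^2$ on $\mathcal C$. Lemma 1 gives

$$
E\int|\theta-\theta_*|^k\,d\Pi=O(M^{-k/2})\quad\text{for every }k. \tag{A.4}
$$

Since $\theta_*\to p_j(x)^\gamma\mathbf e$, a ball of fixed radius about $\theta_*$ eventually lies in $\mathcal C$, and its polynomials are bounded away from zero on $U$. On this ball the first three derivatives of $\ell_j$ are $O(M)$ for every sample, because $Y_{ij}\le N_i$.

Let $\chi$ be a translate of a fixed smooth function, supported in this ball and equal to one on the concentric ball of half the radius. Integration by parts gives $\int(\tau\chi\nabla\ell_j+\nabla\chi)\,d\Pi=0$. Throughout $\mathcal C$,

$$
\chi(\theta)\nabla\ell_j(\theta)=\nabla\ell_j(\theta_*)+\nabla^2\ell_j(\theta_*)(\theta-\theta_*)+O(M|\theta-\theta_*|^2).
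$$

This is Taylor's theorem in the smaller ball, and outside it every term is $O(M)$. With $\bar\theta=\int\theta\,d\Pi$, (A.4) now yields

$$
\nabla\ell_j(\theta_*)+\nabla^2\ell_j(\theta_*)(\bar\theta-\theta_*)=O_*(1).
$$

Put $g_i=P_j(x_i)$ and $q_i=g_i^{1/\gamma}$. With sums over $x_i\in U$, differentiation gives

$$
\nabla\ell_j(\theta_*)=\sum_i\phi_i\mathbf z_i\frac{Y_{ij}-N_iq_i}{\gamma g_i},\qquad
\nabla^2\ell_j(\theta_*)=-J-\sum_i\phi_i\mathbf z_i\mathbf z_i^T\frac{Y_{ij}-N_iq_i}{\gamma g_i^2},
$$

where $J=\sum_iN_i\phi_i\mathbf z_i\mathbf z_i^Tq_i/(\gamma g_i)^2$ has eigenvalues of order $M$. The last sum in the display is $O_*(M^{1/2})$, by Hoeffding's inequality and $M\delta=O(M^{1/2})$. Hence

$$
\bar\theta-\theta_*=J^{-1}\nabla\ell_j(\theta_*)+O_*(M^{-1}).
$$

The leading term does not involve $\tau$, and there are finitely many values of $\tau$. The expansion therefore also holds at $\tau=\hat\tau_j$, where the first coordinate of $\bar\theta$ is $\hat g_j$.

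The map from $(\hat g_1,\ldots,\hat g_r)$ to (3) is bounded, and it is smooth near $(p_1(x)^\gamma,\ldots,p_r(x)^\gamma)$. Its linearization error is thus bounded everywhere by a multiple of the squared distance to that point. Consequently,

$$
\hat p_{j,\lambda}-p_j(x)=\zeta_j-p_j(x)\sum_l\zeta_l+O_*(M^{-1}),\qquad
\zeta_j=\sum_ik_{ij}(Y_{ij}-N_iq_i),
$$

where $k_{ij}=p_j(x)^{1-\gamma}\mathbf e^TJ^{-1}\mathbf z_i\phi_i/(\gamma^2g_i)$.

Let $k_i=\mathbf e^T(\sum_lN_l\phi_l\mathbf z_l\mathbf z_l^T)^{-1}\mathbf z_i\phi_i$. Since $g_i=p_j(x)^\gamma+O(h)$, we have, uniformly over $x_i\in U$,

$$
k_{ij}=k_i+O(h/M),\qquad Mk_i=\frac{\phi_*((x_i-x)/h)}{f(x)}+o(1),
$$

$$
p_j(x_i)-q_i=\frac{c_j(x)(x_i-x)^{m+1}}{(m+1)!}+o(h^{m+1}).
$$

Put $Z_j=\sum_ik_i\{Y_{ij}-N_ip_j(x_i)\}$, and note that $\sum_jZ_j=0$. We obtain

$$
\hat p_{j,\lambda}-p_j(x)=h^{m+1}b_j(x)+o(h^{m+1})+Z_j+Z_j'+O_*(M^{-1}). \tag{A.5}
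$$

Here the $o$ term is nonrandom, $E[Z_j']=0$ and $Z_j'=O_*(hM^{-1/2})$.

The vector $\sqrt M(Z_1,\ldots,Z_r)^T$ is a sum, over single trials, of independent centred vectors that are uniformly $O(M^{-1/2})$. Its covariance tends to $R(\phi_*)\Sigma(x)/f(x)$. The bias and variance formulas follow from (A.5), and the normal limit follows from the Lindeberg theorem. ∎

*Proof of Corollary 1* For $\lambda>-1$, use $c_j=p_j''+\lambda(p_j')^2/p_j$ and $\sum_jp_j''=0$. For $\lambda\le-1$, linearizing the bounded map that defines $\hat{\mathbf p}_\lambda$ gives

$$
\hat{\mathbf p}_\lambda-\mathbf p=(1-\lambda)(\hat{\mathbf p}_0-\mathbf p)+\lambda(\hat{\mathbf p}_1-\mathbf p)+O_*(M^{-1}).
$$

Since $Z_j$ is free of $\lambda$ and $b_j$ is affine in $\lambda$, (A.5) remains valid. ∎

*Proof of Theorem 2* Comparing the functions at $t=0$, $t=1$ and $t=\infty$ shows that $F_\kappa\le CF_1$ for $-1<\kappa\le1$, and that $F_\kappa(t)\le C(1+t)^\kappa(\sqrt t-1)^2$ for $\kappa\ge1$. We may therefore assume $\kappa\ge1$.

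Suppress $x$, and put

$$
\hat q_j=\hat g_j^{1/\gamma},\quad S=\sum_j\hat q_j,\quad H_j=(\sqrt{\hat q_j}-\sqrt{p_j})^2,\quad W_j=1+p_j/\hat q_j.
$$

By (1),

$$
\sum_j\hat q_jF_\kappa(p_j/\hat q_j)=S^{-\kappa}I_\kappa(\mathbf p:\hat{\mathbf p}_\lambda)+SF_\kappa(1/S).
$$

The last term is nonnegative. So if $S\le2$, then $I_\kappa\le C\sum_jW_j^\kappa H_j$.

If $S>2$, then $\sum_jH_j\ge(\sqrt S-1)^2\ge S/12$, and hence

$$
I_\kappa\le S^\kappa\sum_jp_jW_j^\kappa\le C\Big(\sum_jH_j\Big)^\kappa\sum_jp_jW_j^\kappa.
$$

Lemma 2 gives $\|H_j\|_k\le C\nu_j$ and $\|W_j\|_k\le C$ for every $k$. By the Cauchy-Schwarz and Minkowski inequalities, the two upper bounds have expectations at most $C\Psi$ and $C\Psi^\kappa$, respectively. ∎

*Proof of Theorem 3* Take $\delta=Lh^\beta$ and write $\Delta=\Delta(h)$. We claim that

$$
\psi(\delta,G_j)\le C\Delta(1+rp_j).
$$

For $\gamma>1/2$, this holds because $\psi$ decreases in $G$ and $G_j\ge\varepsilon^\gamma$. For $\gamma\le1/2$, it follows from $p_j^\gamma+2\delta\le2(1+rp_j)^\gamma(r^{-\gamma}+\delta)$. By (2), $\rho_j(\delta)\le CM\Delta\le C$. Theorem 2 thus applies at every $x$ and for every design. Also $\nu_j\le\psi(1,G_j)\le C$.

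Partition $[0,1]^d$ into $\lceil2/h\rceil^d$ congruent cubes $Q$. Let $Q^*$ be the $h$-neighbourhood of $Q$, and put

$$
s_{jQ}=1+\frac1M\sum_{x_i\in Q^*}N_i\{1+rp_j(x_i)\}.
$$

Each point belongs to a bounded number of the $Q^*$. Hence

$$
\sum_j\sum_Qs_{jQ}\le Cr(h^{-d}+n/M)\le Crh^{-d}. \tag{A.6}
$$

(i) If $x,x_i\in Q$, then $\phi_i\ge c$ and $s_j\le s_{jQ}$. Every $v$ admissible in (4) at some $x\in Q$ therefore satisfies

$$
\sum_{x_i\in Q}N_i\psi(v(x_i),G_j(x_i))\le Cs_{jQ}. \tag{A.7}
$$

Lemma 3 gives $\sum_{x_i\in Q}N_i\nu_j(x_i)\le Cs_{jQ}$. Now apply (A.6) and Theorem 2.

(ii) We use a leave-one-out argument of the kind in Forster and Warmuth [8]. Let $x_1,\ldots,x_{n+1}$ be independent with law $P_X$. Let $\nu_j^{(i)}$ be (4) at the point $x_i$, computed from the other $n$ covariates. Define $s_{jQ}$ using all $n+1$ points, so that (A.6) still holds.

Suppose that $x_i\in Q$ and $v$ is admissible for $\nu_j^{(i)}$. Since $|v(x_i)|\le1$, the omitted point contributes at most $C$ to the sum in (A.7). Thus (A.7) holds with all $n+1$ points included. Lemma 3 gives $\sum_i\sum_j\nu_j^{(i)}\le Crh^{-d}$. By exchangeability, $E[\Psi(X)]\le Cr/M$. Apply Theorem 2 conditionally on the covariates.

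(iii) It remains to bound $E[\Psi(X)^\kappa]$ for $\kappa>1$. Put $t_0=(t_*^\gamma+\delta)^{1/\gamma}$ and $\vartheta_0=\delta/t_0^\gamma\le1$. Then

$$
\Delta=t_0\vartheta_0^2,\qquad\delta^{1/\gamma}\le t_0\le C/r. \tag{A.8}
$$

Indeed, if $\delta\le t_*^\gamma$, then $t_0\le2^{1/\gamma}/r$. Otherwise $\vartheta_0>1/2$, so $t_0\le4\Delta\le4A^2/r$. In particular, $\sum_jG_j^{1/\gamma}\le C$ everywhere.

Fix $x\in Q$. By rescaling and equivalence of norms on $\mathcal V$, the Lipschitz constant of any $v\in\mathcal V$ on $Q$ is at most $Ch^{-1}\sup_Q|v|$. We can therefore divide $Q$ into a bounded number of congruent subcubes such that, for each $v$, $|v|\ge\frac12\sup_Q|v|$ throughout at least one of them.

By Chernoff's inequality, with probability at least $1-Ce^{-cM}$, each subcube contains at least $cM$ covariates and $U(x)$ contains at most $CM$. On this event, (A.2) shows that every $v$ admissible in (4) satisfies

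$$
|v(x)|^{1/\gamma}\le\frac CM\sum_{x_i\in Q}|v(x_i)|^{1/\gamma}\le\frac CM\Big\{s_j+\sum_{x_i\in Q}G_j(x_i)^{1/\gamma}\Big\}.
$$

On the same event, $\sum_js_j\le Cr\le CM$. Using (A.2) again and summing over $j$ gives $\Psi(x)\le C$. Off the event, $\Psi(x)\le Cr$. Since $r\le AM$,

$$
E[\Psi(X)^\kappa]\le CE[\Psi(X)]+Cr^\kappa e^{-cM}\le Cr/M.\qquad∎
$$

*Proof of Theorem 4* The upper bounds follow from Theorem 3. Take $h=h_*$ and $\delta=Lh_*^\beta$, so that $M\Delta=1$. For $\gamma>1/2$ we have $\Delta\asymp\min(\delta^{1/\gamma},\delta^2\varepsilon^{1-2\gamma})$. For $\gamma\le1/2$, (A.8) gives $t_0\asymp1/r$ and $\Delta\asymp\delta^2r^{2\gamma-1}$. Solving for $h_*$ proves (5).

The lower bound uses Assouad's method; see Tsybakov [13]. With the notation of (A.8), put $t=\min\{t_0,1/(2r)\}$ and $\vartheta=c_1\vartheta_0$, where $c_1\le1/2$ is a small constant. Then $t\ge\varepsilon$ and $t\asymp t_0$.

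Divide $[0,1]^d$ into $k^d$ congruent cubes $Q$, where $k=\lceil1/h_*\rceil$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube, and let $\varphi_Q$ be its rescaled copy on $Q$. For signs $\xi_{lQ}=\pm1$, put $\Phi_l=\sum_Q\xi_{lQ}\varphi_Q$.

For $r\ge3$ and $1\le l\le\lfloor(r-1)/2\rfloor$, set

$$
p_{2l-1}=t(3/2+\vartheta\Phi_l),\qquad p_{2l}=t(3/2-\vartheta\Phi_l).
$$

Set $p_{r-1}=3t/2$ if $r$ is even, and $p_r=1-3(r-1)t/2\ge1/4$. For $r=2$, use the same $p_1$ and $p_2=1-p_1\ge1/2$. All these probabilities are at least $\varepsilon$.

The oscillation of each $p_j^\gamma$ is at most $Ct^\gamma\vartheta$. Its derivatives of order $s$, $1\le s\le m+1$, are bounded by $Ct^\gamma\vartheta k^s$. For $p_2$ in the case $r=2$, these bounds use $t\le t^\gamma$, which holds because $\lambda\le0$. The Taylor remainder is therefore at most

$$
Ct^\gamma\vartheta\min\{(k|u-x|)^{m+1},(k|u-x|)^m\}\le Ct^\gamma\vartheta k^\beta|u-x|^\beta\le Cc_1L|u-x|^\beta.
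$$

For small $c_1$, all these functions belong to $\mathcal P_\lambda(\beta,L,\varepsilon)$.

Change one sign $\xi_{lQ}$. Bounding the Kullback-Leibler divergence of each observation by the chi-square divergence, we find that the two sample laws have divergence at most $Cnk^{-d}t\vartheta^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality makes their total variation distance at most $1/2$.

The two versions of $\sqrt{p_{2l-1}}$ have squared $L^2(Q)$ distance at least $ck^{-d}t\vartheta^2$. Hence, for any estimator, the expectations of $\int_Q(\sqrt{\tilde p_{2l-1}}-\sqrt{p_{2l-1}})^2$ under the two laws have sum at least $ck^{-d}t\vartheta^2$.

Finally, $F_\kappa(y)\ge c(\sqrt y-1)^2$ for all $y\ge0$. Averaging over the signs and summing over $l$ and $Q$ bounds the maximal risk below by $crt\vartheta^2\ge cr\Delta=cr/M$. ∎

*Proof of Corollary 2* Condition on the first $n_1$ observations and append one independent observation to the remaining $n_2$. The $n_2+1$ mixtures in (6), each evaluated at the next observation, have product

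$$
\sum_\alpha\pi_\alpha\mathcal L_{n_2+1}(\alpha).
$$

Bound this sum below by any one term and take the expected logarithm of its ratio to the true likelihood. Convexity of $I_0$ then gives the inequality of [4, 14],

$$
\mathcal R_0(\check{\mathbf p})\le\mathcal R_0(\hat{\mathbf p}^\alpha)+\frac{\log(1/\pi_\alpha)}{n_2+1}.
$$

Choose $\alpha=(\lambda,\lceil\beta\rceil-1,k)$ with $h_*/2<2^{-k}\le h_*$. Assumption 5 holds for the sample size $n_1$ with $A=2^{d+1}$, and $\log(1/\pi_\alpha)\le Ch_*^{-d}$. Theorem 3(ii) completes the proof. ∎

**Lemma 1** *Fix $j$ and a nonrandom $\tau\in(0,1]$, and suppose that* (A.3) *holds. Put $\Pi=\Pi_{j,\tau}$,*

$$
\Lambda(g)=\tau\{\ell_j(g)-\ell_j(g_0)\},\qquad\Omega(g)=\max\{\Lambda(g),0\}+\rho^\tau(g-g_0).
$$

*Then, for every $k\ge1$,*

$$
E\int\Omega^k\,d\Pi\le C\{1+\rho^\tau(\delta)\}^k. \tag{A.9}
$$

*Moreover, for every sample,*

$$
\int g(x)\,d\Pi\ge c\,g_0(x)\Big(2+\int\Omega\,d\Pi\Big)^{-\max(1,\gamma)}. \tag{A.10}
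$$

*Proof of Lemma 1* The boundary of $\mathcal C$ is a null set, so we consider only $g$ positive on $U$. For $x_i\in U$, put $w_i=\tau\phi_i\le1/4$, $p_i=p_j(x_i)$, $q_{0i}=g_0(x_i)^{1/\gamma}\ge p_i$ and $y_i=\{g(x_i)/g_0(x_i)\}^{1/(2\gamma)}-1$. Abbreviate $\rho^\tau(g-g_0)$ to $\rho$. By (A.1)-(A.3),

$$
\mathcal H:=\sum_iN_iw_iq_{0i}y_i^2\asymp\rho,\qquad
B:=\sum_iN_iw_i\frac{(q_{0i}-p_i)^2}{q_{0i}}\le C\rho^\tau(\delta).
$$

The binomial moment generating function gives, for real $t$,

$$
\log E\,e^{t\Lambda(g)}\le\sum_iN_i\left[p_i\{(1+y_i)^{2tw_i}-1\}-tw_iq_{0i}(2y_i+y_i^2)\right].
$$

For $t=1,2$, concavity gives $(1+y_i)^{2tw_i}\le1+2tw_iy_i$. Hence

$$
\log E\,e^{t\Lambda(g)}\le t\sum_iN_iw_i\{-2(q_{0i}-p_i)y_i-q_{0i}y_i^2\}\le t(2B-\mathcal H/2). \tag{A.11}
$$

If $g\ge g_0/2$ on $U$, Taylor's theorem gives $(1+y_i)^{-2w_i}\le1-2w_iy_i+Cw_iy_i^2$. For such $g$,

$$
\log E\,e^{-\Lambda(g)}\le C(B+\mathcal H). \tag{A.12}
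$$

Let $\mathcal B_s=\{g\in\mathcal C:\rho\le s\}$ and $V_1=\mathrm{vol}(\mathcal B_1)>0$. For $s\ge1$, contraction towards $g_0$ by the factor $s^{-1/a}$ maps $\mathcal B_s$ into $\mathcal B_1$, by (A.1) and convexity of $\mathcal C$. Thus $\mathrm{vol}(\mathcal B_s)\le s^{D/a}V_1$, whatever the design.

Choose $0<c_0\le1$ with $\mathcal H\ge4c_0\rho$. By (A.11) and the volume bound,

$$
E\int_{\mathcal C}e^{\Lambda+c_0\Omega}dg\le E\int_{\mathcal C}(e^\Lambda+e^{2\Lambda})e^{c_0\rho}dg\le2e^{4B}\int_{\mathcal C}e^{-c_0\rho}dg\le Ce^{4B}V_1.
$$

The set $\mathcal B'=(g_0+\mathcal B_1)/2$ lies in $\mathcal B_1$, has volume $2^{-D}V_1$, and consists of polynomials $g\ge g_0/2$. Jensen's inequality and (A.12) give

$$
E\Big(\int_{\mathcal C}e^\Lambda dg\Big)^{-1}\le\mathrm{vol}(\mathcal B')^{-2}\int_{\mathcal B'}E\,e^{-\Lambda}dg\le e^{C(1+B)}/V_1.
$$

Put $\Xi=\int e^{c_0\Omega}d\Pi\ge1$. The Cauchy-Schwarz inequality gives $E\,\Xi^{1/2}\le e^{C(1+B)}$, since $V_1$ cancels. By Markov's inequality, $\|\log\Xi\|_k\le C(1+B)$. The function $(k+\log y)^k$ is concave on $[1,\infty)$, so $\int(c_0\Omega)^kd\Pi\le(k+\log\Xi)^k$. This proves (A.9).

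For (A.10), put $\sigma=\min(1,1/\gamma)$. For $y\ge0$ and $0<t\le1/2$,

$$
\{(1-t)y+t\}^{1/\gamma}-(1-t)y^{1/\gamma}-t\le Ct^\sigma(y^{1/(2\gamma)}-1)^2. \tag{A.13}
$$

If $\gamma\le1$, the left side is nonpositive by convexity. If $\gamma>1$, it is at most $t^{1/\gamma}$ for $y<1/2$ by subadditivity, at most $Ct(y-1)^2$ for $1/2\le y\le2$ by Taylor's theorem, and at most $ty^{1/\gamma}$ for $y>2$ by monotonicity. Each bound implies (A.13) in its range.

Put $g_t=(1-t)g+tg_0$. Concavity of the logarithm and (A.13), with $y=g(x_i)/g_0(x_i)$, give

$$
\Lambda(g_t)\ge(1-t)\Lambda(g)-Ct^\sigma\mathcal H\ge\Lambda(g)-Ct^\sigma\Omega(g).
$$

The map $g\mapsto g_t$ sends $\mathcal C$ into itself, has Jacobian at least $2^{-D}$, and satisfies $g_t(x)\ge tg_0(x)$. A change of variables and Jensen's inequality yield

$$
\int g(x)\,d\Pi\ge2^{-D}tg_0(x)\int e^{-Ct^\sigma\Omega}d\Pi\ge2^{-D}tg_0(x)\exp\Big(-Ct^\sigma\int\Omega\,d\Pi\Big).
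$$

Taking $t=(2+\int\Omega\,d\Pi)^{-1/\sigma}$ proves (A.10). ∎

**Lemma 2** *Under Assumptions 1 and 4, put $\hat q_j=\hat g_j^{1/\gamma}$. For every $k\ge1$,*

$$
\big\|(\sqrt{\hat q_j}-\sqrt{p_j(x)})^2\big\|_k\le C\nu_j(x),\qquad\|p_j(x)/\hat q_j\|_k\le C.
$$

*Proof of Lemma 2* First replace $\hat\tau_j$ by a nonrandom $\tau$, and put $\Theta_\tau=\max\{\tau s_j,1/(\tau s_j)\}$. Then $\rho^\tau(\delta)\le A\Theta_\tau$ and $\rho_j\le\Theta_\tau\rho^\tau$.

Let $\omega$ be the supremum of $|v(x)|$ over the polynomials admissible in (4), so that $\nu_j(x)=\psi(\omega,G_j(x))$. For $g\in\mathcal C$, put $\Upsilon(g)=4\{1+\rho_j(g-g_0)\}^{1/a}$. By (A.1), the polynomial $(g-g_0)/\Upsilon(g)$ is admissible. Hence

$$
|\hat g_j-g_0(x)|\le\omega\int\Upsilon\,d\Pi_{j,\tau}.
$$

The constant $\delta/(1+A)^{1/a}$ is also admissible, so $\delta\le C\omega$. By (A.1)-(A.3),

$$
(\sqrt{\hat q_j}-\sqrt{p_j(x)})^2\le C\psi(\hat g_j-g_0(x),G_j(x))+C\psi(\delta,G_j(x))\le C\nu_j(x)\Big(\int\Upsilon\,d\Pi_{j,\tau}\Big)^{a'}.
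$$

Let $X_\tau$ be the $k$th power of either $(\sqrt{\hat q_j}-\sqrt{p_j(x)})^2/\nu_j(x)$ or $p_j(x)/\hat q_j$. The last display, (A.9), (A.10) and $g_0\ge p_j^\gamma$ show that $\|X_\tau\|_2\le C\Theta_\tau^{C_1}$ for a constant $C_1$.

We now turn to $\hat\tau_j$. The count $Y=\sum_{x_i\in U}Y_{ij}$ is a sum of independent Bernoulli variables. If $\mu$ is its mean, then $\|Y\|_l\le C(1+\mu)$ for every $l$, and $\Pr(Y<\mu/2)\le e^{-\mu/8}$. Since $r/M\le A$, (2) gives $\|\hat s_j/s_j\|_l\le C$. Also, $s_j/\hat s_j\le2$ when $Y\ge\mu/2$, and $s_j/\hat s_j\le1+A\mu$ always. Thus every moment of $\Theta_{\hat\tau_j}$ is bounded.

By Markov's inequality, $\Pr(\hat\tau_j=\tau)\le C\Theta_\tau^{-2C_1-2}$. Summing over the powers $\tau$ of 2 gives

$$
E\,X_{\hat\tau_j}\le\sum_\tau\|X_\tau\|_2\Pr(\hat\tau_j=\tau)^{1/2}\le C\sum_\tau\Theta_\tau^{-1}\le C.\qquad∎
$$

The last lemma uses Auerbach's maximal determinant argument. Similar bounds on sums of suprema appear in Langberg and Schulman [10].

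**Lemma 3** *Let $\mathcal W$ be a linear space, of dimension at most $D$, of vectors $(v_i)$ indexed by a finite set. Let $N_i,G_i,s>0$ and $\mathcal B=\{v\in\mathcal W:\sum_iN_i\psi(v_i,G_i)\le s\}$. Then*

$$
\sum_iN_i\sup_{v\in\mathcal B}\psi(v_i,G_i)\le D^{a'+1}s.
$$

*Proof of Lemma 3* We may assume that $D_0=\dim\mathcal W\ge1$. The set $\mathcal B$ is compact and contains a neighbourhood of zero in $\mathcal W$. Choose $v^1,\ldots,v^{D_0}\in\mathcal B$ to maximize the absolute determinant with respect to a fixed basis.

By Cramer's rule, each $v\in\mathcal B$ is a linear combination of these vectors with coefficients in $[-1,1]$. Hence $|v_i|\le D\max_l|v_i^l|$, and (A.1) gives

$$
\sup_{v\in\mathcal B}\psi(v_i,G_i)\le D^{a'}\sum_{l=1}^{D_0}\psi(v_i^l,G_i).
$$

Multiply by $N_i$ and sum over $i$. ∎
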